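# Minimum Entropy Set Cover in Constant Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the minimum entropy set cover problem can be approximated in time independent of the size of the instance. If each of the $n$ elements lies in at most $f$ sets, the threshold is an additive error of $(1-1/f)\log e$ bits. Any larger error is achieved with a number of queries per element that is polynomial in $f$, whatever the sizes of the sets. Any smaller error requires $\Omega(\sqrt n)$ queries. For minimum entropy orientations, the threshold is $\frac12\log e\approx 0.7213$ bits.

## 1 Introduction

The greedy algorithm approximates the minimum entropy set cover problem within $\log e$ bits, and no polynomial-time algorithm does better unless P = NP [3]. However, it is sequential and reads the whole instance. In their survey [5], Cardinal, Fiorini, and Joret showed that one special case, the orientation problem in graphs of bounded degree, can be approximated within $1+\epsilon$ bits by inspecting a constant number of vertices. This raises two questions. Can the general problem be solved by such a small inspection? And what is the smallest error that can be reached in this way?

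The entropy of a distribution $\{p_i\}$ is $-\sum_i p_i\log p_i$. We write $\log$ for the binary logarithm, $\ln$ for the natural one, and $u_+$ for $\max(u,0)$.

We answer both questions in Section 2 (Theorems 1 and 2). The algorithm does not imitate the greedy one. It is based on a multiplicative iteration that treats all class sizes at once and stops after $O(\log f)$ steps, where $f$ bounds the number of sets containing an element. We show that this iteration can be sampled locally, without bias, at a cost that grows by a constant factor per step. Section 3 gives the consequences for orientations, including an improvement on the 1-bit guarantee of [4]. Finally, Section 4 applies the method to graph entropy.

## 2 Minimum Entropy Set Cover

The problem, introduced by Halperin and Karp [11], is the following.

- **INSTANCE:** A set $U$ of $n$ elements, and an indexed collection $\mathcal S$ of nonempty subsets covering $U$
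- **SOLUTION:** A map $\phi$ sending each element to a set of $\mathcal S$ that contains it
- **OBJECTIVE:** Minimize the entropy of the distribution $\{|\phi^{-1}(S)|/n\}_{S\in\mathcal S}$

We denote the optimum by $OPT$. Every element lies in at most $f$ sets and every set has at most $\Delta$ elements, where $f,\Delta\ge2$. Let
$$\beta_f:=\Big(1-\frac1f\Big)\log e .$$

Elements and sets are numbered, and algorithms know $n$, $f$ and $\Delta$. A *query* returns the size of a set, the number of sets containing an element, the $i$th element of a set, or the $i$th set containing an element. A *local algorithm* [19] receives an element $v$ and returns $\phi(v)$. Its runs on different elements share a random string and nothing else. An *estimator* returns a number approximating $OPT$. Queries, random draws and elementary operations on real numbers take unit time.

**Earlier Work.** The best published polynomial-time guarantee we know in terms of $f$ is $\min(\log f,\log e)$ bits [2, 3, 4]. The greedy algorithm was simulated locally by Nguyen and Onak [17], and then with $(\Delta f)^{O(\Delta)}$ queries by Yoshida, Yamamoto, and Ito [21]. Relaxed versions, which approximate the number of sets in a cover within a factor $O(\log\Delta)$, can be simulated faster [10]. Mitrović, Ramachandran, Rubinfeld, and Singhal [16] recently reached $f^{O(\log\Delta)}$ queries. All these bounds are superpolynomial in $\Delta f$.

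**Results.** For the entropy objective, a polynomial in $f$ alone suffices.

**Theorem 1.** *Let $0<\epsilon<1$.*

*(a) There is a local algorithm with worst-case running time $f^{O(\epsilon^{-5})}$ whose solution has expected entropy at most $OPT+\beta_f+\epsilon$.*

*(b) There is an estimator with worst-case running time $f^{O(\epsilon^{-5})}\log^2\Delta$ whose output lies in $[OPT,\ OPT+\beta_f+\epsilon]$ with probability at least $2/3$.*

The constant $\beta_f$ is optimal for every $f$, without any complexity assumption.

**Theorem 2.** *For all $f\ge2$ and $\epsilon>0$ there is a $\Delta$ such that the following holds for infinitely many $n$. Every local algorithm or estimator that has the guarantee of Theorem 1, with $\beta_f-\epsilon$ in place of $\beta_f+\epsilon$, makes $\Omega(\sqrt n)$ queries.*

Theorem 2 does not assert that $\beta_f$ is optimal for polynomial-time algorithms. That a linear program governs constant-time approximability has a precedent in Yoshida's theorem on bounded-degree constraint satisfaction problems [20]. Here the threshold is explicit, and the local algorithm needs no bound on $\Delta$.

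The proof of Theorem 1 has three parts: rounding a fractional solution, computing one by a short iteration, and simulating this iteration locally.

**Bids and Rounding.** For a solution $\phi$ with class sizes $n_S:=|\phi^{-1}(S)|$, let $W(\phi):=\sum_S n_S\ln n_S$. The entropy of $\phi$ is $(\ln n-W(\phi)/n)\log e$. Let $W^*$ be the maximum of $W$.

Each set $S$ will choose a *bid* $q_S>0$. Each element $v$ is assigned to the highest bidder containing it, with ties broken by index. Let $R_v:=\max_{S\ni v}q_S$.

**Lemma 1.** *For every $s>0$, this solution satisfies $W(\phi)\ge\sum_v\xi_v$, where*
$$\xi_v:=\ln(sR_v)+1-s\sum_{S\ni v}\frac{q_S}{|S|}.$$

*Proof.* Since $\ln u\le u-1$, we have $n_S\ln n_S\ge n_S\ln(sq_S)+n_S-sq_S$. Sum over all $S$. ∎

Fix an integer $m\ge10$ and let $\delta:=1/m$. Throughout the proof of Theorem 1, constants in $O(\cdot)$ are absolute. For $j\in\mathbb Z$, let $k_j:=e^{\delta j}$. Define
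$$a_S:=\Big\lfloor m\ln\frac{\delta|S|}{f}\Big\rfloor,\qquad b_S:=\lfloor m\ln|S|\rfloor,\qquad a_v:=\max_{S\ni v}a_S,\qquad b_v:=\max_{S\ni v}b_S .$$

An *option* is a pair $(S,j)$ with $a_S<j\le b_S$. It stands for the use of $S$ with a class of size about $k_j$, and it satisfies $\delta|S|/f<k_j\le|S|$. The *levels* of $v$ are the integers $i$ with $a_v<i\le b_v$. Each set has at most $\ell:=\lceil m\ln(f/\delta)\rceil$ options, and each element has at most $\ell$ levels. We often use that $\sum_S|S|\le fn$, and that $1-e^{-u}\ge u/2$ for $u\in[0,1]$.

A *fractional solution* is a vector $w\ge0$ indexed by the options. Its cost and its value for $v$ are
$$c(w):=\sum_{S,j}k_jw_{S,j},\qquad F_v(w):=\ln k_{a_v}+\delta\sum_{a_v<i\le b_v}\min\Big(1,\sum_{S\ni v}\sum_{j\ge i}w_{S,j}\Big).$$

We round $w$ after applying a linear kernel, a technique used by Bansal, Batra, Farhadi, and Tetali [1] for minimum sum vertex cover. Let
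$$z_S(u):=f\sum_j w_{S,j}\Big(1-(u/k_j)^{1/(f-1)}\Big)_+ .$$
Draw independent bids $q_S\in[k_{a_S},k_{b_S}]$ such that
$$P[q_S>u]=\min(1,z_S(u))\qquad\text{for all }u\ge k_{a_S}. \tag{1}$$

**Lemma 2.** *These bids satisfy $E\big[\sum_Sq_S\big]\le c(w)+\delta n$, and $E[\ln R_v]\ge F_v(w)-(1-1/f)$ for every $v$.*

*Proof.* We have $\int_0^k f\big(1-(u/k)^{1/(f-1)}\big)du=k$. Thus $E[q_S]\le k_{a_S}+\sum_jk_jw_{S,j}$. The first bound follows, because $k_{a_S}\le\delta|S|/f$.

Fix $v$. Let $K$ be a random variable with values in $\{k_{a_v},\dots,k_{b_v}\}$ such that, for every level $i$ of $v$,
$$P[K\ge k_i]=\min\Big(1,\sum_{S\ni v}\sum_{j\ge i}w_{S,j}\Big).$$
Then $E[\ln K]=F_v(w)$, and $P[K=k_i]\le\sum_{S\ni v}w_{S,i}$ for every level $i$. Hence, for $u\ge k_{a_v}$,
$$1-\frac1f\sum_{S\ni v}z_S(u)\le E\big[\min(1,u/K)^{1/(f-1)}\big].$$

We now apply the inequality of arithmetic and geometric means, padding with factors equal to 1 if $v$ lies in fewer than $f$ sets, and then Jensen's inequality:
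$$P[R_v\le u]=\prod_{S\ni v}(1-z_S(u))_+\le\Big(1-\frac1f\sum_{S\ni v}z_S(u)\Big)_+^f\le E\big[\min(1,u/K)^{f/(f-1)}\big].$$
The right-hand side equals $P[KV^{1-1/f}\le u]$, where $V$ is uniform on $[0,1]$ and independent of $K$. For $u<k_{a_v}$ we have $P[R_v\le u]=0$. Therefore $R_v$ stochastically dominates $KV^{1-1/f}$. Since $E[\ln V]=-1$, the second bound follows. ∎

**A Multiplicative Iteration.** Let $x$ be a positive vector indexed by the options. For a level $i$ of $v$, define the *coverage* and the *price*
$$X_{v,i}:=\sum_{S\ni v}\sum_{j\ge i}x_{S,j}\,(k_j/k_i)^\delta,\qquad y_{v,i}:=\frac1{1+X_{v,i}^{\,m}} .$$
The *load* of an option is
$$g_{S,j}:=\frac{\delta}{k_j}\sum_{v\in S}\ \sum_{a_v<i\le j}y_{v,i}.$$
Set
$$M:=m^2,\qquad\eta:=\frac{\delta}{M+1},\qquad\lambda:=\frac1{1-2\delta^2},\qquad T:=\Big\lceil\frac{\ln(4f^2/\delta^3)}{\eta\delta}\Big\rceil=O(m^4\log(fm)).$$
We write $\langle\cdot\rangle$ for the average over the times $t=0,\dots,T-1$. The iteration is as follows.

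1. Set $x_{S,j}(0):=\delta^2/f$ for every option.
2. For $t=0,\dots,T-1$, update all options simultaneously, each with its own load $g(t)$:
$$x(t+1):=x(t)\Big(1-\eta+\delta\,\frac{g(t)}{M+g(t)}\Big). \tag{2}$$
3. Let $\sigma_{S,i}:=\lambda\sum_{j\ge i}\langle x_{S,j}\rangle(k_j/k_i)^\delta$. Return $w_{S,i}:=\sigma_{S,i}-\sigma_{S,i+1}\ge0$.

An option grows exactly when its load exceeds 1. Updates of this kind are familiar from Cover's portfolio algorithm [6] and from positive linear programming [15]. Here it is essential that the factor in (2) always lies in $[e^{-\delta},e^\delta]$, however large the load is.

We need two lemmas for the analysis. Let $Z_{v,i}:=\min(1,X_{v,i})$, and define the *payment* of $v$ as $p_v:=\delta\sum_iy_{v,i}Z_{v,i}$, where the sum is over the levels of $v$.

**Lemma 3.** *For every positive vector $x$, every element $v$, and every level $i$ of $v$:*

*(i) $p_v\le3/\delta$;*

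*(ii) $\delta\sum_{i'}y_{v,i'}X_{v,i'}\le p_v+8\delta$;*

*(iii) $1-Z_{v,i}+y_{v,i}Z_{v,i}\le(1+\delta)\,y_{v,i}$.*

*Proof.* Going down one level multiplies the coverage by at least $e^{\delta^2}$. So the levels with $X<1$ contribute at most $\delta/(1-e^{-\delta^2})\le2/\delta$ to $p_v$. Number the levels with $X\ge1$ from the top by $r=0,1,\dots$. The $r$th one has $X\ge e^{r\delta^2}$, and thus $y\le e^{-r\delta}$. These levels contribute at most 2, which proves (i).

For $X\ge1$, Bernoulli's inequality gives $X-1\le2\delta X^{m/2}$. The $r$th such level therefore has $y(X-Z)\le2\delta e^{-r\delta/2}$. Summing over $r$ and multiplying by $\delta$ proves (ii).

For (iii), write $1-Z+yZ=y+(1-Z)(1-y)$. The last term is 0 if $X\ge1$. Otherwise it equals $(1-X)X^my$, which is at most $y/(m+1)$. ∎

Because its growth is bounded, an option may keep a huge load for many steps. We discount these times by the weight
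$$\theta(t):=\frac{M}{M+g(t)}\in(0,1].$$

**Lemma 4.** *Suppose that a positive sequence $x(t)$ obeys (2) for some numbers $g(t)\ge0$, and that $x(T)/x(0)\le4f^2/\delta^3$. Then*
$$\langle\theta g\rangle\le1+4\delta\qquad\text{and}\qquad\langle\theta\rangle\ge1-2\delta^2=1/\lambda .$$
*The hypothesis holds for every option.*

*Proof.* Let $h:=(M+1)(1-\theta)$. The factor in (2) is $1+\eta(h-1)$, and $0\le\eta h\le\delta$. From $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, we get
$$\ln\frac{x(t+1)}{x(t)}\ge\eta(h-1)-\eta\delta(h+1).$$
The left-hand sides sum to at most $\eta\delta T$. Hence $\langle h\rangle\le(1+2\delta)/(1-\delta)\le1+4\delta$. Both bounds follow, since $\theta g=M(1-\theta)\le h$ and $1-\theta\le\delta^2h$.

Now consider an option with $x_{S,j}\ge2f/\delta$. Each price occurring in its load satisfies $y_{v,i}\le X_{v,i}^{-m}\le e^{-\delta(j-i)}/x_{S,j}$. Thus
$$g_{S,j}\le\frac{2|S|}{k_jx_{S,j}}\le1,$$
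and the option does not grow. It follows that $x_{S,j}(t)\le4f/\delta$ at all times. ∎

**Analysis of the Iteration by Dual Fitting.** From now on, $s:=(1-\delta)/\lambda$, so that $\ln s=-O(\delta)$.

**Lemma 5.** *The vector $w$ returned by the iteration satisfies*
$$\sum_vF_v(w)-s\,c(w)\ge W^*-n-O(\delta)n.$$

*Proof.* We compare both terms with the average payments.

**Claim 1.** $s\,c(w)\le\sum_v\langle p_v\rangle+O(\delta)n$.

*Proof.* For every set $S$,
$$\sum_ik_iw_{S,i}=\int_0^\infty\sum_{i:\,k_i\ge u}w_{S,i}\,du\le\lambda\sum_j\langle x_{S,j}\rangle\int_0^{k_j}(k_j/u)^\delta\,du=\frac1s\sum_jk_j\langle x_{S,j}\rangle .$$
Thus $s\,c(w)\le\langle c(x)\rangle$.

By Lemma 3(ii), at every time,
$$\sum_{S,j}k_jx_{S,j}g_{S,j}\le\delta\sum_{v,i}y_{v,i}X_{v,i}\le\sum_vp_v+8\delta n .$$
The factor in (2) is at most $1-\eta+\eta(1+\delta^2)g$. Therefore
$$c(x(t+1))-c(x(t))\le\eta\Big((1+\delta^2)\Big(\sum_vp_v(t)+8\delta n\Big)-c(x(t))\Big).$$
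We sum over $t$, using $c(x(T))\ge0$, $c(x(0))\le2\delta n$ and $\eta T\ge1$. This gives
$$\langle c(x)\rangle\le(1+\delta^2)\Big(\sum_v\langle p_v\rangle+8\delta n\Big)+2\delta n.$$
Lemma 3(i) completes the proof of the claim. ∎

**Claim 2.** *If $C$ is a nonempty subset of a set $S\in\mathcal S$, then*
$$\sum_{v\in C}\big(F_v(w)-\langle p_v\rangle\big)\ge|C|\big(\ln|C|-1-O(\delta)\big).$$

*Proof.* Let $\bar Z_{v,i}:=\min(1,\lambda\langle X_{v,i}\rangle)$. By step 3 of the iteration, $F_v(w)=\ln k_{a_v}+\delta\sum_i\bar Z_{v,i}$.

Let $j:=\lfloor m\ln|C|\rfloor\le b_S$. Every level satisfies $\bar Z_{v,i}\ge\langle y_{v,i}Z_{v,i}\rangle$. We may therefore drop the levels above $j$, and obtain for $v\in C$
$$F_v(w)-\langle p_v\rangle\ge\ln k_j-D_v,\qquad D_v:=\delta\sum_{a_v<i\le j}\big(1-\bar Z_{v,i}+\langle y_{v,i}Z_{v,i}\rangle\big).$$
As $\ln k_j\ge\ln|C|-\delta$, it suffices to show that $\sum_{v\in C}D_v\le(1+O(\delta))|C|$.

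If $j\le a_S$, then every sum $D_v$ is empty. Otherwise $(S,j)$ is an option; let $\theta$ be its weight. For any element and level, the weighted average $\langle\theta Z\rangle/\langle\theta\rangle$ is at most 1. By Lemma 4 it is also at most $\lambda\langle X\rangle$, so it is at most $\bar Z$. Hence $1-\bar Z\le\lambda\langle\theta(1-Z)\rangle$. With Lemma 3(iii), this yields
$$1-\bar Z+\langle yZ\rangle\le\lambda(1+\delta)\langle\theta y\rangle+\langle(1-\theta)yZ\rangle .$$

Multiply by $\delta$, and sum over $v\in C$ and $a_v<i\le j$. By Lemmas 3(i) and 4,
$$\sum_{v\in C}D_v\le\lambda(1+\delta)\,k_j\langle\theta g_{S,j}\rangle+\Big\langle(1-\theta)\sum_{v\in C}p_v\Big\rangle\le\lambda(1+\delta)(1+4\delta)|C|+6\delta|C| .$$
The claim follows. ∎

Summing Claim 2 over the classes of an optimal solution and applying Claim 1 proves Lemma 5. ∎

Lemmas 2 and 5 show that the bids (1) satisfy
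$$E\Big[\sum_v\xi_v\Big]\ge W^*-\Big(1-\frac1f\Big)n-O(\delta)n. \tag{3}$$

**Exact Local Simulation.** The number $x_{S,j}(t)$ may depend on $(\Delta f)^{\Theta(t)}$ sets, so we cannot afford to compute it. We generate unbiased estimates of its successive ratios instead.

Simulating $T$ distributed rounds with $2^{O(T)}$ queries is also the aim of [8, 12, 16], where sampling errors have to be controlled along the way. Below there are no such errors. The rejection step we use is a form of the Bernoulli race of Dughmi, Hartline, Kleinberg, and Niazadeh [7].

A *ratio estimate* of a positive sequence $u$ at time $t$ is a random variable with values in $[1/e,e]$ and expectation $u(t+1)/u(t)$.

Consider a finite sum $u=\sum_\omega u_\omega$ of positive sequences. Suppose that a procedure `Draw(0)` returns the index $\omega$ with probability $u_\omega(0)/u(0)$. We define `Draw(t+1)` as follows, with fresh randomness in every call.

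```
1. let ω be the index returned by Draw(t)
2. generate a ratio estimate Y of u_ω at time t
3. with probability Y/e return (ω, Y); otherwise go back to step 1
```

**Lemma 6.** *`Draw(t+1)` makes at most $e^2$ trials in expectation, and returns $\omega$ with probability $u_\omega(t+1)/u(t+1)$. Moreover, for the returned $Y$, the number $1/Y$ is a ratio estimate of $1/u$ at time $t$.*

*Proof.* By induction, a trial succeeds with index $\omega$ with probability
$$\frac{u_\omega(t)}{u(t)}\cdot\frac{u_\omega(t+1)}{e\,u_\omega(t)}=\frac{u_\omega(t+1)}{e\,u(t)} .$$
So it succeeds with probability $\pi:=u(t+1)/(e\,u(t))\ge e^{-2}$, and the returned index has the stated distribution. Conditioned on success, the expectation of $1/Y$ is
$$\frac1\pi\,E\Big[\frac Ye\cdot\frac1Y\Big]=\frac{u(t)}{u(t+1)}.$$
Finally, $1/Y\in[1/e,e]$. ∎

**Lemma 7.** *For every option and every $t<T$, a ratio estimate of $x_{S,j}$ at time $t$, with values in $[e^{-\delta},e^\delta]$, can be generated in expected time $m^{O(t)}(fm)^{O(1)}$.*

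*Proof.* We apply Lemma 6 alternately to two kinds of sums.

*Prices.* Expand $1/y_{v,i}=1+X_{v,i}^m$. There is one constant term, and one term for each $m$-tuple of options occurring in $X_{v,i}$. The constant term has the ratio estimate 1. For a tuple, we multiply independent ratio estimates of its $m$ entries. The product has the right expectation, and it lies in $[1/e,e]$ because $m\delta=1$. Thus `Draw(t+1)` yields a ratio estimate of $y_{v,i}$ at time $t$. It uses ratio estimates of options at times at most $t$.

*Options.* The sum $M+g_{S,j}$ consists of the constant term $M$ and the terms $\delta y_{v,i}/k_j$. Run `Draw(t)` on this sum. Return $1-\eta$ if the constant term is drawn, and $1-\eta+\delta$ otherwise. By (2), this is a ratio estimate of $x_{S,j}$ at time $t$, and it lies in $[e^{-\delta},e^\delta]$. It uses ratio estimates of prices only at times less than $t$, so the recursion is well founded.

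*Initial draws.* For a price, we read the sizes of the sets containing $v$, which determine all terms at time 0. We choose the constant term with probability $y_{v,i}(0)$. Otherwise we draw $m$ options independently, in proportion to their contributions to $X_{v,i}(0)$.

For an option, let $G:=\delta|S|\ell/k_j\le f\ell$, and repeat the following until a term is chosen. With probability $M/(M+G)$, choose the constant term. Otherwise pick $v\in S$ and $i\in\{j-\ell+1,\dots,j\}$ uniformly and, if $i>a_v$, choose the term $(v,i)$ with probability $y_{v,i}(0)$. In one trial, each term is chosen with probability equal to its value divided by $M+G$. The expected number of trials is at most $1+G$. Hence both initial draws take expected time $(fm)^{O(1)}$.

*Running time.* Let $A_t$ and $B_t$ be the largest expected running times of `Draw(t)` for options and for prices, respectively. The trials within one call are independent and identically distributed. Wald's identity gives
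$$B_{t+1}\le e^2\big(B_t+mA_t+O(m)\big),\qquad A_{t+1}\le e^2\big(A_t+B_{t+1}+O(1)\big).$$
So $A_t+B_t$ grows by a factor $O(m)$ per step. ∎

*Proof of Theorem 1.* We first explain how a set $S$ computes its bid. Pick $t\in\{0,\dots,T-1\}$ uniformly, and multiply $x_{S,j}(0)$ by independent ratio estimates at times $0,\dots,t-1$. The result lies in $[0,e^{\delta T}]$ and has expectation $\langle x_{S,j}\rangle$. The average of $N$ such samples therefore has mean absolute error at most $e^{\delta T}/\sqrt N$. The set computes these averages for all its options, uses them in step 3 of the iteration, and draws its bid according to (1).

Let $\zeta:=\delta/(f\ell)$. Each value $z_S(u)$ is a linear function of at most $\ell$ numbers $\langle x_{S,j}\rangle$, with coefficients in $[0,2f^2/\delta]$. Hence some $N=e^{2\delta T}(fm)^{O(1)}$ ensures that the distribution function of the bid is everywhere within $\zeta/2$ of the exact one.

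If the computation exceeds $2/\zeta$ times our bound on its expected time, we stop it and bid $k_{a_S}$. By Markov's inequality, the distribution function is then still within $\zeta$ of the exact one. The worst-case time for a bid is
$$m^{O(T)}(fm)^{O(1)}=f^{O(m^5)}.$$

Each set uses its own part of the shared random string for the whole computation of its bid, including all recursive calls. The bids are thus independent, and they are consistent between runs.

Compared with the exact bids, $E[q_S]$ changes by at most $\zeta|S|$. The distribution function of $R_v$ changes by at most $f\zeta$. Since $\ln R_v$ lies in an interval of length at most $\delta\ell$, its expectation changes by at most $\delta^2$. So (3) remains valid.

On input $v$, the local algorithm computes the bids of the sets containing $v$ and returns the highest bidder. Lemma 1 and (3) give (a), for a suitable $m=\Theta(1/\epsilon)$.

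For (b), let $\mu:=\frac1nE[\sum_v\xi_v]$. By Lemma 1 and (3),
$$\frac{W^*}n-\Big(1-\frac1f\Big)-O(\delta)\le\mu\le\frac{W^*}n .$$
Evaluating $\xi_v$ at a uniform element $v$, with a fresh random string, gives an unbiased sample of $\mu$. The samples lie in an interval of length $O(\log\Delta+f+\log m)$. By Hoeffding's inequality, $(fm)^{O(1)}\log^2\Delta$ samples give an average $\hat\mu$ within $\delta$ of $\mu$ with probability at least $2/3$. We return $(\ln n-\hat\mu+\delta)\log e$. ∎

**Lower Bound.** We use two families of instances that look alike until a cycle is found. This type of argument goes back to Goldreich and Ron [9]; see [18] for vertex cover.

*Proof of Theorem 2.* It is enough to treat estimators. Indeed, $\Delta+1$ runs of a local algorithm determine the size of the class of a random element. Repeating this with fresh random strings, a number of times depending only on $\Delta$ and $\epsilon$, estimates the expected entropy within $\epsilon/4$. Adding $\epsilon/4$ gives an estimator with error $\beta_f-\epsilon/2$.

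Choose $\gamma\in(0,1)$ with $\gamma(1+\ln(f/\gamma))\log e\le\epsilon/2$. Choose an integer $r\ge2f^2/\gamma$ such that $\Delta:=\binom{r-1}{f-1}\ge32f^2/\gamma^2$. We define two base instances. In both, every set has $\Delta$ elements and every element lies in $f$ sets.

- In $I_0$, the elements are the pairs $(a,b)\in\mathbb Z_\Delta^2$. The sets are the level sets of the $f$ functions $a,\ b,\ b+a,\ \dots,\ b+(f-2)a$.
- In $I_1$, the elements are the $f$-subsets of $\{1,\dots,r\}$. The $i$th set consists of those containing $i$.

A *random lift* of order $L$ replaces every element and every set by $L$ copies, and every incidence by an independent uniform perfect matching between the corresponding copies. Names and the order of all lists are also chosen uniformly. We lift the two base instances so that both have $n$ elements, and hence $\kappa:=fn/\Delta$ sets. In both cases $L=\Theta(n)$.

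In a lift of $I_0$, the copies of the level sets of $a$ partition the elements. Thus $OPT=\log(n/\Delta)$.

**Claim 3.** *With probability tending to 1, a random lift of $I_1$ has $OPT\ge\log(n/\Delta)+\beta_f-\epsilon/2$.*

*Proof.* Fix a family of $\alpha\kappa$ sets, containing a fraction $\alpha_i$ of the copies of the $i$th base set. A copy of the base element $J$ is left uncovered with probability $\prod_{i\in J}(1-\alpha_i)$. Comparing sampling with and without replacement, the average of this product over $J$ is at least $(1-\alpha)^f-f^2/r$.

Expose the $fn$ matching edges one at a time. Exchanging two edges of a matching changes the number of covered elements by at most 2. By Azuma's inequality, the family covers more than
$$\big(1-(1-\alpha)^f+\gamma\big)n \tag{4}$$
elements with probability at most $\exp(-\gamma^2n/(32f))$. There are $2^\kappa\le2^{\gamma^2n/(32f)}$ families. So, with probability tending to 1, the bound (4) holds for all of them. Assume that it does.

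Consider any solution, and let $\rho:=\kappa n_S/n\in[0,f]$ for a uniform set $S$. The entropy of the solution is $(\ln\kappa-E[\rho\ln\rho])\log e$. We compare $\rho$ with $\rho^*:=fV^{f-1}$, where $V$ is uniform on $[0,1]$. Both variables have mean 1, and
$$E[\rho^*\ln\rho^*]=\ln f-(1-1/f).$$

For $u>0$, apply (4) to the sets with $\rho>u$. If they form a fraction $\alpha$ of all sets, then
$$E(\rho-u)_+\le1-(1-\alpha)^f-u\alpha+\gamma=E\big[(\rho^*-u)\mathbf 1_{V>1-\alpha}\big]+\gamma\le E(\rho^*-u)_++\gamma .$$
We also have $E(\rho-u)_+\le1\le E(\rho^*-u)_++u$. Every $\rho\in[0,f]$ satisfies the identity
$$\rho\ln\rho=\rho+\int_0^f\frac{(\rho-u)_+-\rho\,\mathbf 1_{u<1}}{u}\,du .$$
Consequently,
$$E[\rho\ln\rho]-E[\rho^*\ln\rho^*]\le\int_0^f\frac{\min(\gamma,u)}u\,du=\gamma\Big(1+\ln\frac f\gamma\Big).$$
Since $\kappa/f=n/\Delta$, the claim follows. ∎

An estimator with error $\beta_f-\epsilon$ therefore distinguishes the two random lifts with advantage $1/3-o(1)$. Suppose that it makes $q<L/2$ queries, and reveal the incidence graph only as it is queried.

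Queries for the length of a list give no information. Along with the answer to a list query, we also disclose the position of the queried vertex in the list of the answer. We may assume that no known position is ever queried.

Given everything exposed so far, the answer is uniform among at least $L-q$ copies of a base vertex. At most $2q$ of these have been seen. If the answer has not been seen, then the algorithm receives a uniform unused name and a uniform list position, whichever base instance was lifted. So the two transcripts have total variation distance $O(q^2/L)$. This forces $q=\Omega(\sqrt n)$, and Theorem 2 follows. ∎

## 3 Minimum Entropy Orientations

The orientation problem [4] is the case $f=2$, with edges as elements and vertices as sets.

- **INSTANCE:** A graph $G=(V,E)$
- **SOLUTION:** A choice of a head for every edge
- **OBJECTIVE:** Minimize the entropy of the head of a uniformly random edge

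**Results.** Directing each edge towards an endpoint of larger degree gives an error of at most 1 bit [4]. The constant-time algorithm of [5] samples this orientation.

**Corollary 1.** *For every fixed $\epsilon>0$, an orientation of expected entropy at most $OPT+\frac12\log e+\epsilon$ can be computed in each of the following ways, on graphs of arbitrary degree:*

- *locally, in constant time per edge;*
- *sequentially, in time $|E|\cdot\epsilon^{-O(1)}$;*
- *in $O(\epsilon^{-4}\log(2/\epsilon))$ synchronous rounds of communication along the edges.*

*Given $|E|$ and access to random edges, $OPT$ can be estimated with the same error in time $O(\log^2\Delta)$. Every local algorithm or estimator with error $\frac12\log e-\epsilon$ needs $\Omega(\sqrt{|E|})$ queries, even on simple graphs of bounded degree.*

*Proof.* The local algorithm and the estimator are those of Theorem 1. For the other two algorithms, we run the iteration explicitly and draw the bids (1). Each of the $T$ steps takes $O(|E|\ell^2)$ operations, or a constant number of rounds. For $f=2$, the instances of Theorem 2 are lifts of $K_{\Delta,\Delta}$ and $K_{\Delta+1}$, which are simple graphs. ∎

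In the setting of [5], one samples vertices and assumes $|E|\ge|V|$. A random edge can then be obtained in expected time $O(\Delta)$. For fixed $\epsilon$, the time thus drops from $O(\Delta^4\log^2\Delta)$ to $O(\Delta\log^2\Delta)$, although our dependence on $\epsilon$ is worse.

We also note a contrast with the cardinality objective. No constant number of rounds approximates minimum vertex cover within a constant factor on graphs of unbounded degree [14].

## 4 Graph Entropy

The *entropy* of the set system $(U,\mathcal S)$ is
$$H(\mathcal S):=\min_p\ -\frac1n\sum_{v\in U}\log\sum_{S\ni v}p_S,$$
where $p$ ranges over the probability distributions on $\mathcal S$. When $\mathcal S$ lists the maximal independent sets of a graph, this is Körner's graph entropy [13]. For this relaxation there is no threshold: every positive error can be reached.

**Theorem 3.** *For $0<\epsilon<1$, the value $H(\mathcal S)$ can be estimated within $\epsilon$ bits, with probability at least $2/3$, in expected time $f^{O(\epsilon^{-5})}\log^2\Delta$.*

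*Proof.* We use one variable per set, and run the update (2) with
$$x_S(0):=|S|/f,\qquad X_v:=\sum_{S\ni v}x_S,\qquad y_v:=1/X_v,\qquad g_S:=\sum_{v\in S}y_v .$$
Let $\mu:=\frac1n\sum_v\ln\langle X_v\rangle$. We first show that $H(\mathcal S)$ is within $O(\delta)$ of $(\ln n-\mu)\log e$.

We have $\sum_Sx_Sg_S=n$ and $\sum_Sx_S(0)\le n$. The factor in (2) is at most $1-\eta+\eta(1+\delta^2)g$, so $\sum_Sx_S(t)\le(1+\delta^2)n$ by induction. Taking $p$ proportional to $\langle x\rangle$ gives $H(\mathcal S)\le(\ln n-\mu+\delta^2)\log e$.

For the converse, note that $g_S\le|S|/x_S$. Thus $x_S\le2|S|$ at all times, and Lemma 4 applies. Let $\theta$ be the weight of $S$. The Cauchy–Schwarz inequality gives $\langle\theta\rangle^2\le\langle X_v\rangle\langle\theta y_v\rangle$, and hence
$$\sum_{v\in S}\frac1{\langle X_v\rangle}\le\lambda^2(1+4\delta).$$
For any distribution $p$, Jensen's inequality now yields
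$$\frac1n\sum_v\ln\frac{n\sum_{S\ni v}p_S}{\langle X_v\rangle}\le\ln\sum_Sp_S\sum_{v\in S}\frac1{\langle X_v\rangle}\le O(\delta).$$
Therefore $H(\mathcal S)\ge(\ln n-\mu-O(\delta))\log e$.

It remains to estimate $\mu$. The proof of Lemma 7 applies to the sums $1/y_v=\sum_{S\ni v}x_S$ and $M+g_S$. In the initial draw for the latter, we take $G:=f$, and accept a uniform $v\in S$ with probability $y_v(0)|S|/f\le1$.

As in the proof of Theorem 1, we obtain unbiased samples of $\langle X_v\rangle$, each within a factor $e^{\delta T}$ of $X_v(0)$. The logarithm of an average of $N$ samples differs from $\ln\langle X_v\rangle$ by at most $e^{2\delta T}/\sqrt N$ in expectation. We take $N:=\lceil m^2e^{4\delta T}\rceil$, so that this error is at most $\delta$.

Since $1/f\le X_v(0)\le\Delta$, these logarithms lie in an interval of length $\ln(f\Delta)+2\delta T$. By Hoeffding's inequality, their average over $(fm)^{O(1)}\log^2\Delta$ random elements is within $2\delta$ of $\mu$ with probability at least $2/3$. Taking $m=\Theta(1/\epsilon)$ completes the proof. ∎
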